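# A short convergence proof for the Riemannian inexact Newton-CG method for stochastic inverse singular value problems

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a short, self-contained proof of the convergence theorems of Ma and Bai for their Riemannian inexact Newton-CG method. Suppose that the forcing terms stay bounded away from one and that the method generates an infinite sequence with an accumulation point at which the differential is surjective. Then the whole sequence converges to a solution, at an R-linear, Q-superlinear, or Q-quadratic rate according to the forcing terms. The proof rests on one monotone quantity: a truncated distance plus a multiple of the residual. When the inner CG iteration starts from zero, we also prove Q-linear convergence in the Riemannian distance for every bound on the forcing terms below one. An example shows that this last conclusion can fail for other starting vectors.

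**KEYWORDS**

conjugate gradient method, forcing term, inexact Newton method, inverse singular value problem, Riemannian manifold

**MOS SUBJECT CLASSIFICATION**

65F18; 65H10; 65K05

## 1 | INTRODUCTION

In an inverse singular value problem (ISVP), the singular values are known and a matrix of a given structure is sought. A general account can be found in Reference 1. Ma and Bai [2] studied the following two versions, in which the data are assumed to come from some stochastic matrix.

**StISVP.** *Construct an $n\times n$ stochastic matrix whose singular values are given numbers $\sigma_1\ge\dots\ge\sigma_n\ge0$.*

**StISVP-PE.** *Construct such a matrix when its entries $g_{ij}$ on an index set $\mathcal L$ are also given.*

They solve both problems by a Riemannian inexact Newton-CG method. Their main result [2, Theorems 2–5] states that the method converges globally, and that the rate is linear, superlinear, or quadratic depending on the forcing terms.

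Inexact Newton methods were analyzed locally by Dembo et al. [3] and globally by Eisenstat and Walker [4]. Simonis [5] treated underdetermined systems. Riemannian versions were developed by Zhao et al. [6], Chiang et al. [7], and Wang et al. [8]. Reference 2 takes its global convergence proof from Reference 6. The proofs in References 6 and 7, which are the closest to ours, have four stages:

1. The residual is shown to vanish by means of a divergent series.
2. Repeated excursions of the iterates out of a ball are excluded by contradiction.
3. Full steps are shown to be accepted eventually.
4. The error is bounded by a geometric series.

In this article, we reverse the first two stages, which removes most of the work. Convergence of the iterates follows directly from the monotonicity of

$$\min\{\text{distance to the accumulation point},\ \delta\}+K\cdot\text{residual norm}$$

for suitable constants $\delta$ and $K$. One observation about the line search then gives both the full steps and the vanishing residual, and the error bound is a telescoping sum. There is no need to track excursions, count backtracking steps, or estimate pseudoinverses. The divergence hypothesis of Reference 2 is not used.

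The linear rate needs a further argument. The last inequality in the proof of [2, Theorem 3] requires $\eta\le1/(1+2c_2)$, where $c_2$ is a problem-dependent constant, but $\eta$ is defined there as $\max\{\bar\eta_{\max},1/(1+2c_2)\}$. That proof therefore covers only small $\bar\eta_{\max}$. We obtain the Q-linear rate for every $\bar\eta_{\max}<1$ from a Pythagorean identity, with CG started from zero as usual. Reference 2 does not specify the starting vector, and we show that it cannot be arbitrary.

Several ingredients are known. Bounding the step length by the decrease of the residual is the idea of [4, Theorem 3.5]. It is a local form of Caristi's condition [9], and such bounds are often combined with an induction that traps the iterates in a ball, as in Reference 10. Truncating the distance makes that induction unnecessary. Our line search estimate is standard; see References 4 and 11. That a divergence hypothesis can be avoided is known from Reference 4 and from Theorem 3.5 of the arXiv version of Reference 6. For linear systems, the Pythagorean identity is a classical property of CG and of Craig's method [12,13]. Hanke [14] used error monotonicity for a different Newton-CG method for ill-posed problems.

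We use the following notation. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, both for matrices and for triples of matrices. The operator norm is $|||\cdot|||$, and $A^*$ is the adjoint of $A$. We write $\odot$ for the Hadamard product, $\mathbf e$ for the vector of ones, and $\operatorname{diag}(B)$ for the diagonal part of $B$. Constants implied by $O(\cdot)$ do not depend on the iteration index.

Section 2 recalls the method, and Section 3 proves the convergence theorems. Section 4 covers prescribed entries. Section 5 gives the example on starting vectors, and Section 6 concludes.

## 2 | RIEMANNIAN INEXACT NEWTON-CG METHOD

This section restates the equation and the algorithm of Reference 2.

### 2.1 | Reformulation

Let $\Sigma$ be the diagonal matrix with entries $\sigma_1,\dots,\sigma_n$, let $\mathcal O(n)$ be the orthogonal group, and set

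$$\mathcal{OB}:=\{S\in\mathbb R^{n\times n}\mid \operatorname{diag}(SS^T)=I_n\},\qquad \mathcal Z:=\mathcal{OB}\times\mathcal O(n)\times\mathcal O(n).$$

The stochastic matrices are exactly the matrices $S\odot S$ with $S\in\mathcal{OB}$. Hence the StISVP amounts to solving

$$H(X):=S\odot S-U\Sigma V^T=0,\qquad X=(S,U,V)\in\mathcal Z. \tag{1}$$

The set $\mathcal Z$ is a compact submanifold of $(\mathbb R^{n\times n})^3$ and carries the induced metric. We denote its Riemannian distance by $\operatorname{dist}$ and its exponential map by $\exp$. The retraction $R$ used by the method is given in the Appendix.

### 2.2 | Riemannian inexact Newton-CG method

For an iterate $X^k$, write

$$H_k:=H(X^k),\qquad h_k:=\|H_k\|,\qquad A_k:=\mathrm DH(X^k).$$

**Algorithm 1**

*Step 0.* Fix $X^0\in\mathcal Z$, $t\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$. Carry out Steps 1–3 for $k=0,1,\dots$ as long as $h_k>0$.

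*Step 1.* Given a forcing term $\bar\eta_k\in[0,1)$, run CG on $A_kA_k^*[\Delta Z]=-H_k$ until its iterate $\Delta Z^k$ satisfies

$$\|r_k\|\le\bar\eta_kh_k,\qquad\text{where}\quad p_k:=A_k^*[\Delta Z^k],\quad r_k:=H_k+A_k[p_k]. \tag{2}$$

Put $\hat\eta_k:=\|r_k\|/h_k$.

*Step 2.* Starting from $\lambda=1$, multiply $\lambda$ by factors in $[\theta_{\min},\theta_{\max}]$ until

$$\|H(R_{X^k}(\lambda p_k))\|\le\bigl(1-t\lambda(1-\hat\eta_k)\bigr)h_k. \tag{3}$$

Call the accepted value $\lambda_k$.

*Step 3.* Set $X^{k+1}:=R_{X^k}(\lambda_kp_k)$.

This is [2, Algorithm 1] with the stopping tolerance removed, as it must be for asymptotic statements. In the notation used there, $\Delta X^k=\lambda_kp_k$ and $1-\eta_k=\lambda_k(1-\hat\eta_k)$. With a fixed $\bar\eta_{\max}\in(0,1)$, the forcing terms considered there are:

- (a) $\bar\eta_k\le\bar\eta_{\max}$;
- (b) $\bar\eta_k=1/(k+2)$;
- (c) $\bar\eta_k=1/2^{k+1}$;
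- (d) $\bar\eta_k=\min\{\bar\eta_{\max},h_k\}$;
- (e) $\bar\eta_k=\min\{1/(k+2),h_k\}$.

All five satisfy $\bar\eta_k\le\max\{\bar\eta_{\max},1/2\}<1$.

## 3 | CONVERGENCE ANALYSIS

We use the following uniform form of Taylor's theorem. Its short proof is in the Appendix.

**Lemma 1.** *There is $L>0$ such that, for $E=R$ and $E=\exp$, all $X\in\mathcal Z$, and all $\xi\in T_X\mathcal Z$,*

$$\|H(E_X(\xi))-H(X)-\mathrm DH(X)[\xi]\|\le L\|\xi\|^2, \tag{4}$$

$$\|E_X(\xi)-X-\xi\|\le L\|\xi\|^2, \tag{5}$$

$$\operatorname{dist}(X,R_X(\xi))\le L\|\xi\|,\qquad |||\mathrm DH(X)|||\le L. \tag{6}$$

**Assumption 1.** Algorithm 1 generates an infinite sequence $\{X^k\}$, we have $\bar\eta:=\sup_k\bar\eta_k<1$, and $\mathrm DH(\overline X)(\mathrm DH(\overline X))^*$ is positive definite at an accumulation point $\overline X$ of the sequence.

For each of the choices (a)–(e), this follows from [2, Assumption 1], which also requires $\sum_k(1-\eta_k)=\infty$. We put

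$$\gamma:=1-\bar\eta>0,\qquad d_k:=\operatorname{dist}(X^k,\overline X).$$

The iterates and $\overline X$ lie in one connected component of $\mathcal Z$, so $d_k$ is finite.

### 3.1 | Global convergence

**Theorem 1.** *Under Assumption 1, $X^k\to\overline X$ and $H(\overline X)=0$. Moreover, there is $K>0$ such that, for all large $k$, we have $\lambda_k=1$ and*

$$h_k/L\le d_k\le Kh_k. \tag{7}$$

*Proof.* By continuity, there is $\delta>0$ such that $(A_kA_k^*)^{-1}$ exists and is uniformly bounded over all $k$ with $d_k<\delta$. Since $A_kA_k^*[\Delta Z^k]=r_k-H_k$ has norm at most $2h_k$, there is $c>0$ with

$$\|\Delta Z^k\|\le ch_k\quad\text{and}\quad\|p_k\|\le ch_k\qquad\text{if } d_k<\delta. \tag{8}$$

The test (3) gives $t\gamma\lambda_kh_k\le h_k-h_{k+1}$ for every $k$. Thus $h_k$ decreases to a limit, and $\lambda_kh_k\to0$. With $K:=Lc/(t\gamma)$, it also follows from (6) and (8) that

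$$\operatorname{dist}(X^k,X^{k+1})\le Lc\lambda_kh_k\le K(h_k-h_{k+1})\qquad\text{if } d_k<\delta. \tag{9}$$

The nonnegative sequence

$$\min\{d_k,\delta\}+Kh_k$$

is nonincreasing. Indeed, if $d_k<\delta$, this follows from (9) and the triangle inequality. If $d_k\ge\delta$, neither term can increase. Since $h_k$ converges, $\min\{d_k,\delta\}$ converges as well. Its limit is zero because $\overline X$ is an accumulation point. Hence $X^k\to\overline X$, and (8) and (9) hold for all large $k$.

For such $k$ and $0<\lambda\le1$, we have $H_k+\lambda A_k[p_k]=(1-\lambda)H_k+\lambda r_k$, so (4) and (8) give

$$\|H(R_{X^k}(\lambda p_k))\|\le\bigl(1-\lambda(1-\hat\eta_k)\bigr)h_k+Lc^2\lambda^2h_k^2. \tag{10}$$

A trial value $\lambda$ can therefore fail (3) only if $Lc^2\lambda h_k>(1-t)\gamma$. If $\lambda_k<1$, the last rejected value is at most $\lambda_k/\theta_{\min}$, so $Lc^2\lambda_kh_k>\theta_{\min}(1-t)\gamma$. As $\lambda_kh_k\to0$, this happens only finitely often. Hence $\lambda_k=1$ for large $k$. Then $h_k=\lambda_kh_k\to0$, and $H(\overline X)=0$.

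Summing (9) from $k$ onward gives $d_k\le Kh_k$. Finally, $h_k\le Ld_k$ because $H$ is $L$-Lipschitz by (6). ∎

### 3.2 | Local convergence rate

The next theorem, like Theorem 1, holds for any $\Delta Z^k$ satisfying (2).

**Theorem 2.** *Under Assumption 1, the following statements hold.*

1. *For every $\eta\in(\bar\eta,1)$, we have $h_{k+1}\le\eta h_k$ for all large $k$, and $d_k=O(\eta^k)$. If $KL\bar\eta<1$, then $d_k\to0$ Q-linearly.*
2. *If $\bar\eta_k\to0$, as for (b) and (c), then $d_{k+1}=o(d_k)$.*
3. *If $\bar\eta_k=O(h_k)$, as for (d) and (e), then $d_{k+1}=O(d_k^2)$.*

*Proof.* For large $k$, (10) with $\lambda=1$ and (7) give

$$h_{k+1}\le(\bar\eta_k+Lc^2h_k)h_k,\qquad d_{k+1}\le KL(\bar\eta_k+Lc^2h_k)d_k.$$

All three statements follow from these inequalities, (7), and $h_k\to0$. ∎

To remove the condition $KL\bar\eta<1$, we use one textbook property of CG [12]. For a self-adjoint positive definite system $Mz=b$ and the starting vector zero, the $j$th iterate lies in $\operatorname{span}\{b,Mb,\dots,M^{j-1}b\}$, and its residual is orthogonal to this space. In Step 1, this means that

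$$\langle\Delta Z^k,r_k\rangle=0 \tag{11}$$

whenever $A_kA_k^*$ is positive definite, and hence for all large $k$.

**Theorem 3.** *Suppose that Assumption 1 holds and that CG is always started from zero. Then there is $\eta\in(\bar\eta,1)$ such that $d_{k+1}\le\eta d_k$ for all large $k$.*

*Proof.* Let $k$ be large. A shortest geodesic provides $\xi_k\in T_{X^k}\mathcal Z$ with $\exp_{X^k}(\xi_k)=\overline X$ and $\|\xi_k\|=d_k$. By (7) and (8), $p_k$, $\Delta Z^k$, and $d_{k+1}$ are all $O(d_k)$. Applying (5) to $\xi_k$, $\xi_{k+1}$, and $p_k$, and (4) to $\xi_k$, we get

$$\xi_{k+1}=\xi_k-p_k+O(d_k^2),\qquad H_k+A_k[\xi_k]=O(d_k^2),$$

where the first relation is read in the ambient space. The second says that $A_k[\xi_k-p_k]=-r_k+O(d_k^2)$. By (11),

$$\langle p_k,\xi_k-p_k\rangle=\langle\Delta Z^k,A_k[\xi_k-p_k]\rangle=O(d_k^3).$$

This yields the approximate Pythagorean identity

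$$d_{k+1}^2=\|\xi_k-p_k\|^2+O(d_k^3)=d_k^2-\|p_k\|^2+O(d_k^3).$$

On the other hand, $L\|p_k\|\ge\|r_k-H_k\|\ge\gamma h_k\ge\gamma d_k/K$. Therefore

$$\limsup_{k\to\infty}\frac{d_{k+1}^2}{d_k^2}\le1-\Bigl(\frac{\gamma}{KL}\Bigr)^2<1,$$

and any $\eta<1$ sufficiently close to one has the required property. ∎

Theorem 1 gives [2, Theorem 2], and parts 2 and 3 of Theorem 2 give [2, Theorems 4 and 5]. With the zero starting vector, Theorem 3 gives [2, Theorem 3] for every $\bar\eta_{\max}<1$.

## 4 | EXTENSION

The proofs above do not use the formula for $H$. They apply to any smooth map from a compact embedded submanifold to a Euclidean space, with a smooth retraction defined on the whole tangent bundle.

For the StISVP-PE, let $G$ have entries $g_{ij}$ on $\mathcal L$ and zeros elsewhere. As in Reference 2, assume that each row sum of $G$ is less than one. Replace $\mathcal{OB}$ by

$$\widehat{\mathcal{OB}}:=\Bigl\{S\in\mathbb R^{n\times n}\ \Big|\ S_{ij}=0\text{ for }(i,j)\in\mathcal L,\ \ \sum_jS_{ij}^2=1-\sum_jG_{ij}\text{ for all }i\Bigr\},$$

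and replace $H$ by $\Phi(S,U,V):=G+S\odot S-U\Sigma V^T$. The set $\widehat{\mathcal{OB}}$ is a product of spheres, and rescaling the rows defines a smooth retraction on it. Hence Theorems 1–3 hold for $\Phi$ under the corresponding hypotheses.

## 5 | AN EXAMPLE

The following example shows that Theorem 3 fails if the CG starting vector is arbitrary, whatever constant forcing term $\bar\eta\in(0,1)$ is chosen.

**Example 1.** Let $n=2$, $\bar\eta_k\equiv\bar\eta$, $\rho:=\bar\eta/2$, and $0<s<\rho/2$. Prescribe the singular values of

$$C:=\begin{bmatrix}\frac12+s&\frac12-s\\[2pt] \frac12+s&\frac12-s\end{bmatrix}.$$

Let $\overline X=(S,U,V)$ satisfy $S\odot S=C=U\Sigma V^T$, and put $A:=\mathrm DH(\overline X)$. For skew-symmetric $\Omega_1$ and $\Omega_2$,

$$A[(\Delta S,\Omega_1U,\Omega_2V)]=2S\odot\Delta S-\Omega_1C+C\Omega_2.$$

We first check that $A$ is invertible and ill-conditioned. Let $Z$ be orthogonal to its range. The first term runs through all matrices with zero row sums, so $Z=\mathbf u\mathbf e^T$. The second term forces $ZC^T=\mathbf u\mathbf e^T$ to be symmetric, so $Z$ is a multiple of $\mathbf e\mathbf e^T$. The third term forces $C^TZ$ to be symmetric. The skew-symmetric part of $C^T\mathbf e\mathbf e^T$ has norm $2\sqrt2\,s\ne0$, so $Z=0$. Since $\dim\mathcal Z=4$, the operator $A$ is invertible.

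The same calculation gives $\|A^*[\mathbf e\mathbf e^T]\|=\sqrt2\,s\,\|\mathbf e\mathbf e^T\|$. Also, $\|C\Omega_2\|=\|C\|\,\|\Omega_2\|/\sqrt2\ge\|\Omega_2\|/\sqrt2$. The condition number $\kappa$ of $A$ therefore satisfies $\kappa\ge1/(2s)>1/\rho$.

Choose tangent vectors $v_0,v_1$ at $\overline X$ with $\|A[v_0]\|=\|A[v_1]\|=1$ and $\|v_1\|=\kappa\|v_0\|$. Set

$$X^k:=\exp_{\overline X}(\rho^kv_{k\bmod2}).$$

For large $k$, we have $d_k=\rho^k\|v_{k\bmod2}\|$ and $h_k=\rho^k+O(\rho^{2k})$. By the inverse function theorem, $X^{k+1}=R_{X^k}(p_k)$ for some $p_k=O(\rho^k)$. As $A_k$ is invertible, $p_k=A_k^*[\Delta Z^k]$ for some $\Delta Z^k$.

By (4), $r_k=H_{k+1}+O(\rho^{2k})$, so both $\hat\eta_k$ and $h_{k+1}/h_k$ tend to $\rho$. Since $\rho<\bar\eta$ and $\rho<1-t(1-\rho)$, conditions (2) and (3) hold with $\lambda=1$ for all large $k$. If CG is started at $\Delta Z^k$, it returns this matrix at once. A tail of $\{X^k\}$ is thus a run of Algorithm 1 that satisfies Assumption 1, and also $\sum_k(1-\eta_k)=\infty$. Yet

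$$d_{k+1}=\rho\kappa\,d_k>d_k\qquad\text{for all large even }k.$$

## 6 | CONCLUDING REMARKS

Under Assumption 1, convergence of the method follows from the monotonicity of $\min\{d_k,\delta\}+Kh_k$. Full steps and the vanishing residual both follow from $\lambda_kh_k\to0$. The Q-linear rate for all $\bar\eta<1$ needs only the additional relation (11). This relation also holds for CG with a self-adjoint positive definite preconditioner and the starting vector zero, so Theorem 3 applies to that variant. As in Reference 2, the analysis assumes exact arithmetic, and it does not determine which initial points lead to an accumulation point with a surjective differential.

## APPENDIX

A tangent vector to $\mathcal Z$ at $X=(S,U,V)$ has the form $\xi=(\Delta S,\Omega_1U,\Omega_2V)$, where $\operatorname{diag}(S\Delta S^T)=0$ and $\Omega_1,\Omega_2$ are skew-symmetric. The retraction of References 2 and 15 is

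$$R_X(\xi)=\Bigl(\bigl(\operatorname{diag}((S+\Delta S)(S+\Delta S)^T)\bigr)^{-1/2}(S+\Delta S),\ \operatorname{qf}(U+\Omega_1U),\ \operatorname{qf}(V+\Omega_2V)\Bigr).$$

Here $\operatorname{qf}$ is the orthogonal factor in the QR factorization whose triangular factor has a positive diagonal. The rows of $S+\Delta S$ have norm at least one, and $I_n+\Omega_1$ and $I_n+\Omega_2$ are nonsingular. Hence $R$ is smooth on the whole tangent bundle. So is $\exp$, because $\mathcal Z$ is compact. Both maps satisfy $E_X(0)=X$ and $\mathrm DE_X(0)=\mathrm{id}$.

*Proof of Lemma 1.* Let $F$ be either $H$ or the inclusion of $\mathcal Z$ in $(\mathbb R^{n\times n})^3$. By compactness, $F$ and $\mathrm DF$ are bounded, which gives the second inequality in (6).

The first two derivatives of $F(E_X(\xi))$ with respect to $\xi$ are bounded on the compact set $\{(X,\xi)\mid\|\xi\|\le1\}$. On this set, Taylor's theorem gives (4) and (5). The bound on the first derivative controls the length of the curve $\tau\mapsto R_X(\tau\xi)$, $0\le\tau\le1$, which gives the first inequality in (6).

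For $\|\xi\|>1$, the same inequalities hold after enlarging $L$, since $F$, $\mathrm DF$, and the diameters of the finitely many components of $\mathcal Z$ are bounded. ∎
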